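# Fractal confidence sets in causal inference

Claude

*Autonomous unpublished manuscript*

## Summary

Robins et al. (2003) identified two obstacles to uniformly consistent causal inference: unobserved confounding and an unknown time order. With unobserved confounding, a valid confidence set for a linear Normal causal effect can rule out no value. We ask how small, in Lebesgue measure, a valid set can be when only the time order is unknown. For a fixed number $p$ of covariates and sample size $n$, the answer has order $n^{-1/2}$. We show that this changes once $p$ grows even logarithmically with $n$. We construct a confidence set that is valid for every directed acyclic graph and whose measure has the smallest possible order at every sparse, diagonally dominant concentration matrix, provided that $\limsup p/n<1$. That order is governed by the set of effects obtained by adjusting for all subsets of the covariates, which can be a fractal. In a chain of variables with side branches the order is $n^{-(1-D)/2}$, where $D$ is a Hausdorff dimension, until an explicit threshold is reached at which shrinkage stops. For random concentration matrices on a large class of graphs there is a dichotomy. If the number of variables within distance $r$ of the outcome grows linearly in $r$, weak dependence allows the confidence set to shrink. If it grows faster, no valid set shrinks, however weak the dependence. Finally, if $\liminf p/n>1$, every valid set has infinite measure with probability bounded away from zero, at every distribution.

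*Some key words:* Causation; Confidence set; Directed acyclic graph; Faithfulness; Hausdorff dimension; Time order.

## 1. Introduction

Under the faithfulness assumption, some causal effects can be recovered from an observational distribution without knowledge of the time order or of the confounders (Spirtes et al., 2000). Robins et al. (2003) showed that such recovery is not uniform over the model. Their § 8 shows that an unknown time order is enough to exclude consistent confidence intervals. Their § 9 shows that, when latent variables are allowed, measuring further variables does not help. They do not ask what measuring further variables does when only the time order is unknown. The question has content because their confidence sets are Borel sets rather than intervals. A set may have to retain several widely separated values and yet exclude almost everything else.

Later work has mostly restored uniformity by restricting the model. Zhang & Spirtes (2003), Kalisch & Bühlmann (2007) and Spirtes & Zhang (2014) bound dependences away from zero; Uhler et al. (2013) show how restrictive this can be. Strieder & Drton (2023) obtain confidence sets under equal error variances. Zhao (2026) studies the length of uniformly valid intervals when a superset of the adjacencies is known. Maathuis et al. (2009) estimate the finite list of effects compatible with the true Markov equivalence class. The larger list obtained by adjusting for every subset of the covariates is familiar from Leamer (1983) and Patel et al. (2015), and Berk et al. (2013) cover all its members simultaneously. We know of no earlier result on the smallest measure of a valid set when the number of variables grows.

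This paper determines that measure, up to constants, for sparse and diagonally dominant linear Normal systems. We then relate it to the shape of the system. Roughly speaking, confidence sets can shrink only if the system is one-dimensional, and even then the rate is typically slower than $n^{-1/2}$.

Section 2 describes the model and § 3 gives three examples. In § 4 we construct a confidence set of optimal size. In § 5 we find its exact rate in one example, and in § 6 we present the main result, which concerns general graphs. Section 7 treats more variables than observations and § 8 contains some remarks. Appendix 1 has the proofs and Appendix 2 collects the notation. We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, $A^\varepsilon=A+[-\varepsilon,\varepsilon]$, and $\#S$ for the cardinality of $S$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

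## 2. The model with unknown time order

Let $O=(X,Y,Z_1,\ldots,Z_p)$ have a nonsingular Normal distribution $P$ with mean zero, covariance matrix $\Sigma$ and concentration matrix $K=\Sigma^{-1}$. All distributions of $O$ below are of this kind. We observe $n$ independent copies of $O$.

The data are generated by a linear structural equation model with independent errors on a directed acyclic graph $G$ with vertex set $O$. Thus there is no latent variable, but $G$ is otherwise unknown. The distribution $P$ is 'faithful' to $G$ if its conditional independences are exactly those entailed by $G$. Let $\Omega$ be the set of all pairs $(P,G)$ with $P$ faithful to $G$. The causal effect $\theta(P,G)$ of $X$ on $Y$ is the sum, over directed paths from $X$ to $Y$, of the products of the coefficients.

For $S\subset\{1,\ldots,p\}$, let $\Gamma_S$ be the conditional covariance matrix of $(X,Y)$ given $Z_S$. Define the 'adjusted effects'
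$$
\beta_S=(\Gamma_S)_{12}/(\Gamma_S)_{11},\qquad \mathcal A(P)=\{\beta_S:S\subset\{1,\ldots,p\}\}.
$$
If $Y$ is a parent of $X$ then $\theta=0$. Otherwise $\theta=\beta_S$, where $Z_S$ are the parents of $X$ (Maathuis et al., 2009).

We describe sparsity through $K$, since this requires no time order. For $\Delta\ge2$ and $0<a<1$, let $\mathcal K(\Delta,a)$ be the class of symmetric matrices that have at most $\Delta$ nonzero off-diagonal entries in each row and satisfy
$$
1\le K_{vv}\le2,\qquad \sum_{u\ne v}|K_{uv}|\le a
$$
for every $v$. Their spectra lie in $[1-a,3]$.

*Remark* 1. The analyst does not assume that $K\in\mathcal K(\Delta,a)$. Coverage is required over all of $\Omega$. The class only specifies the distributions at which we evaluate size.

## 3. Some key examples

*Example* 1: *Measured confounders.* Let
$$
X=\sum_jc_jZ_j+\varepsilon_X,\qquad Y=\theta X+\sum_jc_jZ_j+\varepsilon_Y,
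$$
where the $Z_j$, $\varepsilon_X$ and $\varepsilon_Y$ are independent standard Normal variables. Then $\beta_S=\theta+s/(1+s)$, where $s=\sum_{j\notin S}c_j^2$. If $c_j^2=2\times3^{-j}$, the values of $s$ approach the middle-thirds Cantor set as $p$ increases. If $c_j^2=2^{-j}$, they fill out $[0,1]$. Here the geometric decay was imposed. In the next two examples it arises from distance in a sparse graph.

*Example* 2: *A chain with side branches.* Write $Z_0=Y$ and consider
$$
X\to Z_0\to Z_1\to Z_2\to\cdots,
$$
where each $Z_j$ has one further child $Z_j'$. Let $K$ have unit diagonal, entries $-\rho$ along the displayed chain and entries $-\eta$ between $Z_j$ and $Z_j'$. We take $\rho,\eta>0$ and $2\rho+\eta<1$.

*Example* 3: *A branching system.* Let $X\to Y$, let $Y$ have two children, let each of these have two children, and so on. The nonzero off-diagonal entries of $K$ are those on the edges of this tree.

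In Examples 2 and 3, a finite subtree gives a distribution that is faithful to the graph described (Becker et al., 2000). Since $Y$ is the only neighbour of $X$, knowledge of $P$ together with faithfulness leaves two candidates for $\theta$, namely $0$ and $\beta_\emptyset$. We shall see that uniform validity demands far more.

## 4. Confidence maps of smallest size

### 4·1. *Which values must be covered*

**Definition 1.** *A confidence map of level $1-\alpha$, where $0<\alpha<1$, assigns to each sample a set $I\subset\mathbb R$, with $\{t\in I\}$ jointly measurable in $t$ and the sample, such that $P^n\{\theta(P,G)\in I\}\ge1-\alpha$ for all $(P,G)\in\Omega$. Its size is $|I|$.*

Robins et al. (2003) require this coverage only asymptotically, which would replace $\alpha$ by $\alpha+o(1)$ in our lower bounds. The first result combines their approximation argument with adjustment for parents, and we do not regard it as new.

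**Proposition 1.** *Fix $t\in\mathbb R$ and an event $\mathcal E$. Then $P^n(\mathcal E)\ge1-\alpha$ for all $(P,G)\in\Omega$ with $\theta(P,G)=t$ if and only if $P^n(\mathcal E)\ge1-\alpha$ for all $P$ with $t\in\{0\}\cup\mathcal A(P)$.*

Thus a confidence map must cover each adjusted effect, although it need not cover them simultaneously. Define
$$
\ell_n(P)=\big|\mathcal A(P)^{1/\sqrt n}\big|.
$$

**Theorem 1.** *Let $\Sigma_{XX}K_{YY}\le s^2$, where $s>0$, and let $0<\varepsilon<1-\alpha$. Every confidence map of level $1-\alpha$ satisfies*
$$
P^n\{|I|\ge\tfrac12\varepsilon\min(1,\varepsilon/s)\,\ell_n(P)\}\ge1-\alpha-\varepsilon .
$$

### 4·2. *Attaining the bound*

To attain this bound we must locate $2^p$ regression coefficients to within $O(n^{-1/2})$, although $p$ may be proportional to $n$. We bracket most of them rather than estimate them.

Use the first $\lceil n^{3/4}\rceil$ observations to select a set $N$ of $\min(p,\lfloor\sqrt n\rfloor)$ covariates, by the rule given in Appendix 1. Let $F$ contain the other covariates. If $S\cap N=J$ then, in the positive semidefinite order,
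$$
\Gamma_{J\cup F}\preceq\Gamma_S\preceq\Gamma_J. \tag{1}
$$
The scalar version of this monotonicity underlies the subset search of Furnival & Wilson (1974).

Let $m$ be the number of remaining observations. From these, compute the residual cross-product matrix of $(X,Y)$ on $Z_S$ and divide it by $m-\#S$ to obtain $\hat\Gamma_S$. If $\alpha(m-p)\le12$, put $I^*=\mathbb R$. Otherwise put $\delta=[12/\{\alpha(m-p)\}]^{1/2}$ and
$$
I^*=\{0\}\cup\bigcup_{J\subset N}\left\{\frac{M_{12}}{M_{11}}:\ \frac{\hat\Gamma_{J\cup F}}{1+\delta}\preceq M\preceq\frac{\hat\Gamma_J}{1-\delta}\right\}, \tag{2}
$$
where $M$ ranges over symmetric $2\times2$ matrices.

**Theorem 2.** *For all $n$ and $p$, $I^*$ is a confidence map of level $1-\alpha$. Let $P_n$ have $p_n$ covariates, with $\limsup p_n/n<1$, and concentration matrix in $\mathcal K(\Delta,a)$. Under $P_n$, the greatest distance from a nonzero point of $I^*$ to $\mathcal A(P_n)$ is $O_P(n^{-1/2})$. Consequently, $|I^*|=O_P\{\ell_n(P_n)\}$.*

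The map $I^*$ does not use $\Delta$, $a$ or the positions of the nonzero entries of $K$. In view of Theorems 1 and 2, we call $\ell_n(P_n)$ the 'optimal size'.

## 5. The optimal size in growing systems

### 5·1. *Overview*

Fix an infinite matrix $K\in\mathcal K(\Delta,a)$. Let $H$ be an undirected graph of maximum degree at most $\Delta$ whose edges include all pairs of distinct variables with $K_{uv}\ne0$. Let $H_Y$ be the component of $Y$ after $X$ is deleted. We suppose that $H_Y$ is infinite and contains a neighbour of $X$. Fix a finite connected set $T_0\subset H_Y$ containing $Y$ and all neighbours of $X$ in $H_Y$. Let $B_r$ be the set of vertices within distance $r$ of $T_0$ in $H_Y$.

Each finite set of variables containing $X$ and $Y$ defines a distribution $P$, whose concentration matrix is the corresponding submatrix of $K$. Let $\mathcal A_\infty$ be the closure of the union of the sets $\mathcal A(P)$. In §§ 5 and 6, $P_n$ is defined in this way by any set that contains $X$ and $B_{r_n}$, where
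$$
r_n=\lceil\log n/\{4\log(1/a)\}\rceil,
$$
and for which $\limsup p_n/n<1$. Such sets exist in Example 2, where $\#B_{r_n}=O(\log n)$. They also exist whenever $a\le1/\Delta$, since then $\#B_{r_n}=O(n^{1/4})$.

**Proposition 2.** *The set $\mathcal A_\infty$ is compact, and $\ell_n(P_n)\asymp|\mathcal A_\infty^{1/\sqrt n}|$. Hence the optimal size tends to zero if $|\mathcal A_\infty|=0$, and is bounded away from zero otherwise.*

### 5·2. *Example* 2

Define $0<x_0<x_1<1$ by
$$
x_0+1/x_0=1/\rho,\qquad x_1+1/x_1=(1-\eta^2)/\rho .
$$

**Theorem 3.** *In Example 2, if $x_0x_1\ge\frac12$ then $[x_0,x_1]\subset\mathcal A_\infty$ and the optimal size is bounded away from zero. If $x_0x_1<\frac12$, then $\mathcal A_\infty$ is the union of a countable set and a Cantor set of Hausdorff dimension $D\in(0,1)$, and*
$$
\ell_n(P_n)\asymp n^{-(1-D)/2},\qquad \frac{\log2}{2\log(1/x_0)}\le D\le\frac{\log2}{2\log(1/x_1)} .
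$$

For instance, $\rho=0{\cdot}4$ and $\eta=0{\cdot}1$ give $0{\cdot}5\le D\le0{\cdot}52$, so the best rate is about $n^{-1/4}$. For $\rho=0{\cdot}48$ and $\eta=0{\cdot}03$ there is no shrinkage.

The mechanism is simple. The data cannot exclude that $Z_j'$ precedes $X$. Whether or not we adjust for it supplies one binary digit of the adjusted effect, and the importance of the digits decays geometrically in $j$. Fast decay leaves gaps and slow decay does not.

*Remark* 2. The recursion in the proof is a scalar Riccati recursion. Fractal sets generated by such recursions are known in Kalman filtering with missing observations (Censi, 2011; Kar et al., 2012).

## 6. A generalisation

Call a finite or infinite connected set $T$ with $T_0\subset T\subset H_Y$ a 'cluster'. Clusters represent variables that are left unadjusted. The 'depth' of $v\in T$ is its distance from $T_0$ along paths inside $T$, and $T_r$ is the set of vertices of depth at most $r$. Give two distinct clusters the distance $e^{-r}$, where $r$ is the first index with $T_r\ne T_r'$. The clusters then form a compact metric space $\mathcal T$. Let $h\in[0,\infty]$ be its Hausdorff dimension. For a simple chain $h=0$, and in Example 2 we have $h=\log2$.

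Now draw the entries of the symmetric matrix $K$ independently. Let $K_{vv}$ be uniform on $[1,2]$, and let $K_{uv}$ be uniform on $[-\rho,\rho]$ for each edge of $H$. We take $0<\rho\le\Delta^{-2}$ and $a=\Delta\rho$, and define
$$
\lambda_-=2\log\{1/(\Delta\rho)\},\qquad\lambda_+=2\log(9\Delta^2/\rho).
$$

**Theorem 4.** *For almost every $K$, the Hausdorff dimension of $\mathcal A_\infty$ satisfies*
$$
\min(1,h/\lambda_+)\le\dim\mathcal A_\infty\le h/\lambda_- .
$$
*If $h>\lambda_+$, then $|\mathcal A_\infty|>0$ for almost every $K$. The upper bound holds for every $K$.*

Thus, if $0<h<\infty$, the dimension is asymptotic to $h/\{2\log(1/\rho)\}$ as $\rho\to0$. To interpret $h$, define the 'width' of the system by
$$
\omega=\liminf_{r\to\infty}\#B_r/r\ \in[1,\infty].
$$

**Theorem 5.** *We have $h\le\omega\log2$. If only finitely many vertices of $H_Y$ have exactly two neighbours, then also $h\ge\omega\log2/(96\Delta^5)$.*

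**Corollary 1.** *Suppose that only finitely many vertices of $H_Y$ have exactly two neighbours, and put $z=\omega/\log(1/\rho)$. There is a constant $c>0$, depending only on $\Delta$, such that the following hold for almost every $K$.*

(i) *If $z>1/c$, the optimal size is bounded away from zero.*

(ii) *If $z\le1$, the optimal size tends to zero. If in addition $\#B_r/r\to\omega$, then, for all large $n$,*
$$
n^{-1/2+cz}\le\ell_n(P_n)\le n^{-1/2+z/2}.
$$

*In particular, the optimal size tends to zero for all sufficiently small $\rho$ if $\omega<\infty$, and for no $\rho$ if $\omega=\infty$.*

A multivariate time series with finitely many components and lags has finite width. The tree in Example 3 has infinite width, as does every lattice of dimension at least two. In Example 3, therefore, faithfulness leaves two possible values of $\theta$, yet a valid confidence set must cover each point of a set whose measure stays bounded away from zero.

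## 7. More variables than observations

The restriction on $p/n$ in Theorem 2 is not an artefact of the construction.

**Theorem 6.** *Let $p\ge n+2$. If $t$ and $\mathcal E$ satisfy the conditions of Proposition 1, then, for every $P$,*
$$
P^n(\mathcal E)\ge\pi:=(1-\alpha)^2\{1-(n+1)/p\}^{1/2}.
$$
*Consequently, every confidence map of level $1-\alpha$ satisfies $P^n(|I|=\infty)\ge\pi$ for every $P$.*

Here a nearly exact linear relation among the measured variables goes undetected, and does the work of a latent confounder.

Following Robins et al. (2003), allow a test of $\theta=\theta_0$ to accept, reject or make no decision. It is uniformly consistent if its probability of rejecting tends to zero uniformly over $\theta=\theta_0$, and its probability of accepting tends to zero uniformly over $|\theta-\theta_0|\ge\varepsilon$ for each $\varepsilon>0$. Call it nontrivial if, along some sequence of faithful distributions, one of the two decisions has probability tending to one. Their Remark 5 notes that, with two variables and no confounder, $\theta=0$ can be tested without the time order. We can now say how long this exception survives.

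**Corollary 2.** *If $\limsup p_n/n<1$, there is a nontrivial uniformly consistent test of $\theta=0$. If $\liminf p_n/n>1$, there is no nontrivial uniformly consistent test of $\theta=\theta_0$ for any $\theta_0$.*

## 8. Remarks

Measuring many covariates is the usual protection against confounding. Our results show that this protection has a price when the time order is not recorded, because each covariate can double the number of effects that must be covered. Sparsity of the true system does not remove the price, and neither does weak dependence. Little information is needed to remove it: if $Y$ follows $X$ and we know which covariates precede $X$, a single regression suffices.

The results have limitations. They concern linear Normal models. Corollary 1 locates the transition only up to constants, and the limiting measure in part (i) may be very small when $\rho$ is small. When $H$ has chordless cycles, $P_n$ need not itself be faithful to a directed acyclic graph, although it is a limit of faithful distributions; this does not arise in Examples 2 and 3. We have not determined the optimal size when $p/n\to1$. Finally, (2) is a union over $2^{\#N}$ sets, and we make no claim about efficient computation.

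## Appendix 1

### *Proofs*

Throughout, $C$ denotes a constant that may change from line to line. We use three elementary facts. First, for bounded $A$ and $M\ge1$,
$$
|A^{M\varepsilon}|\le M|A^\varepsilon|, \tag{A1}
$$
because each component of $A^\varepsilon$ has length at least $2\varepsilon$.

Secondly, let $P_{(t)}$ be obtained from $P$ by replacing $Y$ with $Y+tX$. This adds $t$ to every $\beta_S$. The Kullback–Leibler divergence of $P_{(t)}$ from $P$ is $\frac12t^2\Sigma_{XX}K_{YY}$. By Pinsker's inequality, the total variation distance satisfies
$$
d(P^n,P_{(t)}^n)\le\tfrac12|t|(n\Sigma_{XX}K_{YY})^{1/2}. \tag{A2}
$$

Thirdly, write $K\in\mathcal K(\Delta,a)$ as $\Lambda-W$, where $\Lambda$ is its diagonal part. Let $\bar W$ have entries $|W_{uv}|$, and let $1_v$ be the unit vector at $v$. For any finite or infinite set $R$ of variables,
$$
g_R:=(K_{RR})^{-1}=\sum_{k\ge0}(\Lambda_{RR}^{-1}W_{RR})^k\Lambda_{RR}^{-1},\qquad |g_R(u,v)|\le\sum_{k\ge0}(\bar W^k)_{uv}. \tag{A3}
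$$
This is the walk expansion of Malioutov et al. (2006). In a finite system, the regression of $O_R$ on the other variables has coefficient matrix $g_RW_{RR^c}$.

*Proof of Proposition* 1. Sufficiency holds because $\theta(P,G)\in\{0\}\cup\mathcal A(P)$. For necessity, $P^n(\mathcal E)$ is continuous in $\Sigma$, so it is enough to approximate $P$ by faithful pairs with effect exactly $t$. A complete graph in any order represents $P$, and its faithful parameter values are dense (Spirtes et al., 2000, Theorem 3.2).

If $t=0$, use an order with $Y$ before $X$. If $t=\beta_S\ne0$, use an order beginning with $Z_S,X,Y$. Faithful approximations then have effects $t_k\to t$. Multiplying $Y$ by $t/t_k$ preserves faithfulness and convergence, and makes the effect equal to $t$. □

*Proof of Theorem* 1. We integrate coverage probabilities, as in Pratt (1961). Let $B=\mathcal A(P)^{\varepsilon/(s\sqrt n)}$. By Proposition 1 and (A2), each point of $B$ is omitted from $I$ with probability at most $\alpha+\varepsilon/2$. Fubini's theorem and Markov's inequality give
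$$
P^n\{|B\setminus I|\ge(1-\varepsilon/2)|B|\}\le\frac{\alpha+\varepsilon/2}{1-\varepsilon/2}\le\alpha+\varepsilon .
$$
Finally, $|B|\ge\min(1,\varepsilon/s)\ell_n(P)$ by (A1). □

*Proof of Theorem* 2. *Step* 1: *coverage.* Condition on the first subsample. Since $(m-\#S)\hat\Gamma_S$ is Wishart, the squared Frobenius distance of $\Gamma_S^{-1/2}\hat\Gamma_S\Gamma_S^{-1/2}$ from the identity has mean $6/(m-\#S)$. Hence $(1-\delta)\Gamma_S\preceq\hat\Gamma_S\preceq(1+\delta)\Gamma_S$ with probability at least $1-\alpha/2$. Given $S$, apply this to $J=S\cap N$ and to $J\cup F$. By (1), $M=\Gamma_S$ is allowed in (2) with probability at least $1-\alpha$. Proposition 1 gives coverage, whatever rule selects $N$.

*Step* 2: *the selection rule.* Let $\tilde\Sigma$ be the second-moment matrix of the first subsample. As in Cai et al. (2011), let $\hat k_v$ minimise $\|k\|_1$ subject to $\|\tilde\Sigma k-1_v\|_\infty\le n^{-1/3}$, taking $\hat k_v=0$ if this is infeasible. Put $\hat W_{uv}=|\hat k_v(u)|$ if $u\ne v$ and this number exceeds $n^{-1/4}$, and put $\hat W_{uv}=0$ otherwise. Define
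$$
\hat e=\sum_{k=0}^n\hat W^k(1_X+1_Y),\qquad e=\sum_{k=0}^\infty\bar W^k(1_X+1_Y).
$$
The set $N$ consists of the covariates with the largest values of $\hat e$. Note that $\|e\|_1\le2/(1-a)$.

By Bernstein's inequality, all entries of $\tilde\Sigma-\Sigma$ are at most $n^{-1/3}/3$ in absolute value, except with probability $O\{n^2\exp(-n^{1/12}/C)\}$. On this event $K1_v$ is feasible, so $\|\hat k_v\|_1\le3$ and $\|\Sigma\hat k_v-1_v\|_\infty\le2n^{-1/3}$. Multiplication by $K$ gives $\|\hat k_v-K1_v\|_\infty\le6n^{-1/3}$.

For large $n$, it follows that each column of $\hat W-\bar W$ has absolute sum at most $2\Delta n^{-1/4}$. Both matrices then have column sums at most $(1+a)/2$, and summing the differences of their powers gives $\|\hat e-e\|_1\le Cn^{-1/4}$. For $v\in F$ we have $\hat e(v)\le\|\hat e\|_1/\#N\le Cn^{-1/2}$. Therefore, with probability tending to one,
$$
\sum_{v\in F}e(v)^2\le2\sum_{v\in F}\hat e(v)^2+2\|\hat e-e\|_1^2\le Cn^{-1/2}. \tag{A4}
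$$

*Step* 3: *the brackets are narrow.* By (A3), the coefficient of $v$ in the regression of $X$ or $Y$ on any $Z_S$ is at most $e(v)$ in absolute value. Let $L$ be the matrix of coefficients of $Z_F$ in the regression of $(X,Y)$ on $Z_{J\cup F}$. Then
$$
\Gamma_J-\Gamma_{J\cup F}=L^{\mathrm T}\operatorname{var}(Z_F\mid Z_J)L,
$$
which is $O_P(n^{-1/2})$ uniformly in $J$, by (A4).

*Step* 4: *the ends of the brackets are estimated uniformly.* Condition again on the first subsample. Let $\Psi$ be the covariance matrix of $(X,Y,Z_N)$, of dimension $q\le\sqrt n+2$. Let $\hat\Psi$ be its estimate from the second subsample, and put $\Xi=\hat\Psi-\Psi$. Let $U$ be the $q\times2$ matrix that expresses the population residuals of $(X,Y)$ on $Z_J$. Then $\Gamma_J=U^{\mathrm T}\Psi U$, the rows of $\Psi U$ indexed by $J$ vanish, and $|U_{vi}|\le e(v)$. Hence
$$
(1-\#J/m)\hat\Gamma_J-\Gamma_J=U^{\mathrm T}\Xi U-(\Xi U)_J^{\mathrm T}\hat\Psi_{JJ}^{-1}(\Xi U)_J .
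$$
Each entry on the right is bounded in absolute value by
$$
\sum_{u,v}e(u)e(v)|\Xi_{uv}|+\lambda_{\min}(\hat\Psi)^{-1}\Big\{\sum_ve(v)\|\Xi1_v\|_2\Big\}^2,
$$
which does not depend on $J$. The first sum has mean $O(n^{-1/2})$. The sum in braces has mean $O\{(q/n)^{1/2}\}=O(n^{-1/4})$.

The least singular value of an $m\times q$ standard Normal matrix exceeds $\sqrt m-\sqrt q-t$ with probability at least $1-\exp(-t^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). Thus $\lambda_{\min}(\hat\Psi)^{-1}=O_P(1)$. Since $\#J/m=O(n^{-1/2})$, we obtain $\max_J\|\hat\Gamma_J-\Gamma_J\|=O_P(n^{-1/2})$.

The same argument applies to $\hat\Gamma_{J\cup F}$. One replaces $\Psi$ by the conditional covariance matrix given $Z_F$, and $m$ by the residual degrees of freedom $m-\#F\ge n/C$.

By Steps 3 and 4, and because $\delta=O(n^{-1/2})$, every $M$ in (2) is within $O_P(n^{-1/2})$ of the corresponding $\Gamma_J$, uniformly. The eigenvalues of $\Gamma_J$ lie in $[1/3,1/(1-a)]$, so the same is true of $M_{12}/M_{11}$ and $\beta_J$. The bound on $|I^*|$ follows from (A1). □

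*Proof of Proposition* 2. For a set $R$ containing $Y$ but not $X$, put
$$
b(R)=\sum_{u\in R}g_R(Y,u)W_{uX}.
$$
In a finite system, $\beta_S=b(R)$ when $R$ consists of $Y$ and the covariates outside $S$. By (A3), $b(R)$ is a sum over walks that start at $Y$, stay in $R$ and then make a final step to $X$. The walks with $j$ steps have total absolute weight at most $a^j$.

Let $T$ be the component of $R\cup T_0$ containing $T_0$, and let $E=T_0\setminus R$. Then $b(R)=b(T\setminus E)$. Every walk in this sum starts in $T_0$ and is in $T_0$ just before its final step. If it leaves $T_r$, it therefore has at least $2r+2$ steps. Thus, for every cluster $T$ and every $E\subset T_0\setminus\{Y\}$,
$$
|b(T\setminus E)-b(T_r\setminus E)|\le a^{2r+2}/(1-a). \tag{A5}
$$
In particular $T\mapsto b(T\setminus E)$ is continuous on the compact space $\mathcal T$, and
$$
\mathcal A_\infty=\{b(T\setminus E):T\in\mathcal T,\ E\subset T_0\setminus\{Y\}\}. \tag{A6}
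$$
Since $T_{r_n}\subset B_{r_n}$ and $a^{2r_n}\le n^{-1/2}$, we have $\mathcal A(P_n)\subset\mathcal A_\infty\subset\mathcal A(P_n)^{C/\sqrt n}$. Now use (A1). □

*Proof of Theorem* 3. Put $c_0=1/\rho$, $c_1=(1-\eta^2)/\rho$ and $f_i(x)=1/(c_i-x)$. A finite connected $R\subset H_Y$ containing $Y$ consists of $Z_0,\ldots,Z_k$ and some of their side branches. Let $w_j=1$ if $Z_j'\in R$, and $w_j=0$ otherwise. Taking Schur complements from the far end gives
$$
b(R)=f_w(0),\qquad f_w=f_{w_0}\circ\cdots\circ f_{w_k}.
$$
Both $f_i$ are increasing maps of $[0,x_1]$ into itself, with $\rho^2\le f_i'=f_i^2\le x_1^2<1$ and fixed points $x_i$. Hence $\mathcal A_\infty$ is the union of the points $f_w(0)$ and the attractor of the two maps.

The images of $[x_0,x_1]$ are $[x_0,f_0(x_1)]$ and $[f_1(x_0),x_1]$. They cover $[x_0,x_1]$ exactly when $c_0-c_1\le x_1-x_0$. Since
$$
c_0-c_1=(x_1-x_0)\{1/(x_0x_1)-1\},
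$$
this is the condition $x_0x_1\ge\frac12$. The attractor is then the whole interval.

Otherwise the images are disjoint, and we use the standard theory of two smooth contractions with disjoint images and nonvanishing derivatives (Falconer, 1997, Ch. 4–5). The ratios $f_w'(x)/f_w'(y)$ are bounded uniformly in $w$, $x$ and $y$. The attractor is a Cantor set of dimension $D\in(0,1)$, and the number of intervals of length $\varepsilon$ needed to cover it has order $\varepsilon^{-D}$. Moreover, the sum of $|f_w([x_0,x_1])|^D$ over words of a given length is bounded away from zero and infinity. Since $x_0^2\le f_i'\le x_1^2$ on $[x_0,x_1]$, this gives the bounds on $D$.

It remains to account for the points $f_w(0)$. Extend each word until $|f_w([0,x_1])|\le\varepsilon$ for the first time. For the resulting words, the intervals $f_w([x_0,x_1])$ are disjoint, have lengths of order $\varepsilon$, and meet and cover the attractor. There are therefore of order $\varepsilon^{-D}$ such words, and they have fewer proper prefixes in total. Every point of $\mathcal A_\infty$ either lies in one of the intervals $f_w([0,x_1])$ or equals $f_u(0)$ for a proper prefix $u$. Thus $|\mathcal A_\infty^\varepsilon|\asymp\varepsilon^{1-D}$, and Proposition 2 applies. □

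For Theorem 4 we need a lower bound on the influence of a single variable. Define
$$
x_R(v)=\sum_{u\in R}g_R(v,u)W_{uX},\qquad y_R(v)=g_R(v,Y).
$$
Increasing $K_{vv}$ by $t$ changes $b(R)$ by $-t\,x_R(v)y_R(v)/\{1+t\,g_R(v,v)\}$. Hence $b(R)$ is monotone in $K_{vv}$, with derivative $-x_R(v)y_R(v)$. The next proof borrows the use of fractional moments from Aizenman & Molchanov (1993).

**Proposition A1.** *For the random matrix of § 6, if $v$ has depth $r$ in a cluster $T$, then*
$$
\mathrm E\,|x_T(v)y_T(v)|^{-1/4}\le C(8/\rho)^{r/2},
$$
*where $C$ does not depend on $T$, $v$ or $r$.*

*Proof.* Write $R'=R\setminus\{v\}$. Block inversion gives
$$
x_R(v)=g_R(v,v)\Big\{W_{vX}+\sum_{u\in R'}W_{vu}x_{R'}(u)\Big\},\qquad
y_R(v)=g_R(v,v)\sum_{u\in R'}W_{vu}y_{R'}(u),
$$
the second identity for $v\ne Y$. Here $g_R(v,v)\ge1/K_{vv}\ge\frac12$, and $x_{R'}$ and $y_{R'}$ do not involve row $v$ of $K$.

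If $\xi$ is uniform on $[-\rho,\rho]$, then $\mathrm E|s+t\xi|^{-1/2}\le2|t\rho|^{-1/2}$ for all $s$ and $t$. Integrating over $W_{vu}$ for one neighbour $u\in R'$ therefore gives
$$
\mathrm E|y_R(v)|^{-1/2}\le(8/\rho)^{1/2}\,\mathrm E|y_{R'}(u)|^{-1/2},
$$
and likewise for $x$.

For $y$, iterate along a shortest path in $T$ from $v$ to $Y$, and end by using $g_R(Y,Y)\ge\frac12$. For $x$, iterate along a shortest path in $T$ to a neighbour of $X$, and end by integrating over the edge to $X$. Each iteration has at most $r+\#T_0$ steps. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem* 4. By (A5), each of the finitely many maps in (A6) is Hölder continuous with exponent $\lambda_-$. This proves the upper bound.

For the lower bounds we use the transversality method (Peres & Solomyak, 1996; Jordan et al., 2007). Suppose that $h>0$. Take $0<t\le1$ and $s$ with $t\lambda_+<s<h$. By Frostman's lemma, stated in Appendix 2, there is a nonatomic probability measure $\mu$ on $\mathcal T$ such that
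$$
\mu\{T':T_r'=T_r\}\le Ce^{-sr}\quad\text{for all }T\text{ and }r. \tag{A7}
$$
Let $\kappa=\rho/(9\Delta^2)$, so that $\kappa^{-2}=\exp(\lambda_+)$. With $r(v)$ denoting depth, define
$$
V(T)=\sum_{v\in T\setminus T_0}\{\kappa^{2r(v)}/|x_T(v)y_T(v)|\}^{1/4}.
$$
At most $\#T_0\,\Delta^r$ vertices have depth $r$. Proposition A1 gives $\mathrm EV(T)\le C\sum_r(8/9)^{r/2}$, uniformly in $T$. Let $\nu_M$ be the image under $b$ of the restriction of $\mu$ to $\{V\le M\}$. It is supported in $\mathcal A_\infty$. By Fubini's theorem, almost surely $\nu_M\ne0$ for some integer $M$.

Suppose that $T$ and $T'$ first differ at index $r$, and say $v\in T_r\setminus T_r'$. Then $v$ has depth $r$ in $T$ and is adjacent to $T_{r-1}=T'_{r-1}$. It follows that $v\notin T'$, so $b(T')$ does not depend on $K_{vv}$. On the other hand, $b(T)$ is monotone in $K_{vv}$, and its derivative has modulus at least $M^{-4}\kappa^{2r}$ wherever $V(T)\le M$. Conditioning on all other entries of $K$, we obtain
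$$
\operatorname{pr}\{V(T)\le M,\ V(T')\le M,\ |b(T)-b(T')|\le\varepsilon\}\le\min(1,2M^4\varepsilon\kappa^{-2r})\le(2M^4\varepsilon\kappa^{-2r})^t .
$$
Put $Q_M(\varepsilon)=(\nu_M\times\nu_M)\{(u,u'):|u-u'|\le\varepsilon\}$. By (A7),
$$
\mathrm EQ_M(\varepsilon)\le C_M\varepsilon^t\sum_re^{-(s-t\lambda_+)r}\le C_M'\varepsilon^t. \tag{A8}
$$
Thus $\nu_M$ almost surely has finite $t'$-energy for each $t'<t$, and $\dim\mathcal A_\infty\ge t$. Let $t$ increase to $\min(1,h/\lambda_+)$ along a sequence.

If $h>\lambda_+$, take $t=1$. By (A8) and Fatou's lemma, $\liminf_jjQ_M(1/j)<\infty$ almost surely. Partition the line into intervals of length $1/j$, and suppose that $n_j$ of them meet $\mathcal A_\infty$. The Cauchy–Schwarz inequality gives
$$
\nu_M(\mathbb R)^2\le n_jQ_M(1/j)\le|\mathcal A_\infty^{1/j}|\,jQ_M(1/j).
$$
Since $|\mathcal A_\infty^{1/j}|\to|\mathcal A_\infty|$, we conclude that $|\mathcal A_\infty|>0$. □

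*Proof of Theorem* 5. The space $\mathcal T$ is covered by $2^{\#B_r}$ sets of diameter at most $e^{-r}$, which gives the upper bound.

For the lower bound we find many vertices that can be included or omitted independently. For finite graphs this is related to finding spanning trees with many leaves (Kleitman & West, 1991); here we need many such vertices at every scale. Fix a positive integer $k$ with either $k=1$ or $k<\omega/2$. We show that $h\ge k\log2/(24\Delta^5)$. This suffices, since we can take $k\ge\omega/4$ if $\omega<\infty$, and $k$ arbitrarily large otherwise.

*Step* 1: *pruning.* Take a breadth-first spanning tree of $H_Y$, with $T_0$ contracted to its root. The level of a vertex is its distance from $T_0$. Call a level 'narrow' if it is level zero or has fewer than $k$ vertices. The weight of a vertex is the number of its proper descendants before the next narrow level, or zero if there is no such level.

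Process the levels $d\ge256k$ in order. Let $w_d$ and $s_d$ be the numbers of surviving vertices at level $d$ and at levels up to $d$. Call $d$ 'wide' if $w_d\ge s_d/8$; in that case $w_d\ge2k$. At a wide level, set aside $k$ surviving vertices whose subtrees are tallest. Among the others, choose $k$ of least weight and delete their proper descendants. Let $\tau$ be the tree that finally remains.

If a pruning removes a vertex from some level, the vertices set aside still have at least $k$ descendants at that level. Hence narrow levels lose no vertex, and every other level retains at least $k$.

Between two consecutive narrow levels, the pruning at $d$ removes at most a fraction $k/(w_d-k)\le16k/s_d$ of the original vertices. The values $s_d$ at wide levels start above $256k$ and increase by factors of at least $8/7$. These fractions therefore sum to at most $\frac12$. At a narrow level $r'>0$, which can occur only if $k\ge2$, it follows that $s_{r'}\ge\#B_{r'}/2-C\ge kr'-C$. Counting from the last narrow level at or before $r$, we obtain
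$$
s_r\ge kr-C\quad\text{for all }r. \tag{A9}
$$

*Step* 2: *spare vertices.* Call a vertex of $\tau$ 'spare' if it is a leaf, or if it has exactly one child and that child has exactly one child. Let $f_r$ count the spare vertices at levels up to $r$.

A finite rooted tree with $L$ leaves has at most $L$ branching vertices. It also has at most $2L$ vertices whose only child is a leaf or a branching vertex. Applying this to $\tau$ cut off at level $r$ gives $s_r\le4(f_r+w_r)$. If $r\ge256k$ is not wide, then $f_r\ge s_r/8$. If it is wide, the pruning ensures that $f_r\ge f_{r-1}+k$. With (A9), this gives $f_r\ge kr/8-C$ for all $r$.

Ignore the first few levels, including levels up to three and all levels containing a vertex of degree two in $H_Y$. Go through the remaining spare vertices in order of level, keeping each one that is at distance at least five in $H_Y$ from all those already kept. A ball of radius four has at most $\Delta^5$ vertices. The resulting set $\Phi$ therefore has at least $kr/(8\Delta^5)-C$ members at levels up to $r$.

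*Step* 3: *optional vertices.* Assign to each $u\in\Phi$ an 'optional' vertex $o(u)$ as follows. If $u$ is a leaf, put $o(u)=u$. Otherwise its child $u'$ has a neighbour $v$ in $H_Y$ other than its parent and its child in $\tau$. Put $o(u)=v$ if $v\notin\tau$, and $o(u)=u$ if $v\in\tau$. The optional vertices are distinct, because each $o(u)$ is within distance two of $u$. Let $R$ consist of $T_0$ and the nonoptional vertices of $\tau$.

From any vertex of $R\setminus T_0$ we can reach a lower level in at most three steps inside $R$. If its parent is in $R$, one step suffices. Otherwise the vertex is $u'$ for some $u\in\Phi$ with $v\in\tau$. Move to $v$, then to the parent of $v$, and then to its grandparent. None of these three is $u$, because $v$ is not $u$, its only child or its only grandchild. All three lie in $\tau$ within distance four of $u$, so none is optional. The level of $v$ exceeds that of $u'$ by at most one, so the level has decreased.

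If $u$ has level at most $r$, then $o(u)$ has a neighbour in $R$ of level at most $r+1$. Adding any set of optional vertices to $R$ thus gives a cluster $T$, and $o(u)\in T$ if and only if $o(u)\in T_{3r+4}$. Include the optional vertices by independent tosses of a fair coin. Each possible value of $T_{3r+4}$ then has probability at most $C2^{-kr/(8\Delta^5)}$. The mass distribution principle gives $h\ge k\log2/(24\Delta^5)$. □

*Proof of Corollary* 1. Since $\rho\le\Delta^{-2}$, we have $\lambda_-\ge\log(1/\rho)$ and $\lambda_+\le8\log(1/\rho)$. Define $c$ by $3c=\log2/(768\Delta^5)$. Theorem 5 gives
$$
h/\lambda_+\ge3cz,\qquad h/\lambda_-\le z\log2 .
$$
Part (i) and the first assertion of (ii) follow from Theorem 4 and Proposition 2.

For $z\le1$, the bound $\dim\mathcal A_\infty\ge3cz$ implies that $|\mathcal A_\infty^\varepsilon|\ge\varepsilon^{1-3cz+o(1)}$, which gives the lower rate. By (A5), $\mathcal A_\infty$ is covered by $2^{\#B_{r_n}}$ intervals of length $Cn^{-1/2}$. If $\#B_r/r\to\omega$, then $\#B_{r_n}\le\{z/2+o(1)\}\log n$. Since $\log2<1$, this gives the upper rate. □

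*Proof of Theorem* 6. We use a mixture of spiked covariance matrices, whose second-moment calculation is standard (Onatski et al., 2013; Perry et al., 2018). For a unit vector $v\in\mathbb R^{p+2}$, put $u=K^{1/2}v$. Draw $v$ uniformly from the unit sphere of the hyperplane $u_X+tu_Y=0$. Then $u_Y\ne0$ almost surely.

For $\gamma>0$, let $Q_{v,\gamma}$ have concentration matrix $K'=K+\gamma uu^{\mathrm T}$. Its fully adjusted effect is $t'=-K'_{XY}/K'_{YY}$, and
$$
t-t'=(tK_{YY}+K_{XY})/K'_{YY}.
$$
Adding $(t-t')X$ to $Y$ makes this effect equal to $t$. The variance of $X$ under $Q_{v,\gamma}$ is at most $\Sigma_{XX}$, and $K'_{YY}\to\infty$ as $\gamma\to\infty$. By (A2), the change in the law of the sample tends to zero in total variation. Proposition 1 now gives $\liminf_\gamma Q^n_{v,\gamma}(\mathcal E)\ge1-\alpha$. By Fatou's lemma, the same holds for the mixture $\bar Q_\gamma$ of $Q^n_{v,\gamma}$ over $v$.

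Let $v'$ be an independent copy of $v$. Then $\zeta=(v^{\mathrm T}v')^2$ has the beta distribution with parameters $\frac12$ and $\frac12p$. A Normal integral gives
$$
\int\Big(\frac{d\bar Q_\gamma}{dP^n}\Big)^2dP^n
=\mathrm E\Big\{1-\frac{\gamma^2\zeta}{(1+\gamma)^2}\Big\}^{-n/2}
\le\mathrm E(1-\zeta)^{-n/2}
=\frac{\Gamma\{(p-n)/2\}\,\Gamma\{(p+1)/2\}}{\Gamma\{(p-n+1)/2\}\,\Gamma(p/2)} .
$$
Log-convexity of the gamma function gives $(x-\frac12)^{1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le x^{1/2}$ for $x>\frac12$. The last expression is therefore at most $\{p/(p-n-1)\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$
\bar Q_\gamma(\mathcal E)^2\le P^n(\mathcal E)\{p/(p-n-1)\}^{1/2}.
$$
Letting $\gamma\to\infty$ proves the first claim.

Apply it to $\mathcal E=\{t\in I\}$ for every $t$. The mean of $|I\cap[-M,M]|/(2M)$ is then at least $\pi$. This ratio is at most one, and it tends to zero as $M\to\infty$ whenever $|I|<\infty$. The second claim follows. □

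*Proof of Corollary* 2. For the first part, accept if $I^*\subset[-n^{-1/4},n^{-1/4}]$, and otherwise make no decision. If $I^*$ has level $1-\alpha_n$ with $\alpha_n\to0$, this test is uniformly consistent. When $K$ is the identity, Theorem 2 shows that acceptance has probability tending to one for each fixed $\alpha$. The same then holds if $\alpha_n\to0$ slowly enough.

For the second part, take a uniformly consistent test. Apply Theorem 6 with $t=\theta_0$ to the event that it does not reject, and with $t=\theta_0+1$ to the event that it does not accept. Both events have probabilities bounded away from zero for large $n$, under every sequence of distributions. □

## Appendix 2

### *Definitions and glossary*

*Hausdorff dimension.* The dimension of a compact metric space is the infimum of those $s>0$ for which it has countable covers with $\sum_i(\operatorname{diam}U_i)^s$ arbitrarily small. We use the following facts (Mattila, 1995, Ch. 4, 5 and 8).

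(i) A Hölder map with exponent $\lambda$ multiplies dimension by at most $1/\lambda$.

(ii) If a probability measure gives mass at most $C\varepsilon^s$ to every ball of radius $\varepsilon$, the dimension is at least $s$. This is the mass distribution principle. Conversely, such a measure exists whenever $s$ is less than the dimension, which is Frostman's lemma.

(iii) If a compact set $A\subset\mathbb R$ carries a nonzero measure $\nu$ whose $t$-energy $\iint|u-u'|^{-t}\,d\nu(u)\,d\nu(u')$ is finite, then $\dim A\ge t$.

(iv) A nonempty compact set $A\subset\mathbb R$ satisfies $|A^\varepsilon|\ge\varepsilon^{1-\dim A+o(1)}$ as $\varepsilon\to0$.

*Glossary of notation.* The set of adjusted effects is $\mathcal A(P)$, and $\mathcal A_\infty$ is its limit in an infinite system. The optimal size $\ell_n(P)$ is the measure of the $n^{-1/2}$-neighbourhood of $\mathcal A(P)$. The graph $H_Y$ is the component of $Y$ after deletion of $X$, and $B_r$ is its ball of radius $r$ about $T_0$. The width is $\omega=\liminf\#B_r/r$. The space of clusters is $\mathcal T$, with dimension $h$, and $b(R)$ is the effect obtained when the variables in $R$ are left unadjusted.
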